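# A Sharp Probing Threshold for Model-Free Learning of Optimal Ergodic Values in Concave Wireless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kalogerias, Eisen, Pappas and Ribeiro approximate the optimal value of an ergodic resource allocation problem by the dual value of a smoothed surrogate, which they train with three probes of each fading state. We ask whether any probing method can estimate this value uniformly over unknown system models. We consider strictly feasible problems with $N_R$ resources, known concave utilities, nonatomic fading and noiseless probes. Services are bounded, concave and Lipschitz in the resources, and measurable in the fading state. We prove that uniformly consistent estimation is possible if and only if each fading state can be probed at least $N_R+1$ times. With that many probes, no policy parameterization is needed, and the number of fading states required does not depend on their dimension. With $k\le N_R$ probes, every method has a worst-case error floor that no amount of training removes. For smooth services, and $2\le k\le N_R$ probes on a ball, we determine the order of the floor to be $k^{-2}$. In particular, three probes suffice exactly when $N_R\le2$. Our positive result concerns the optimal value rather than a policy, and does not give an explicit training time.

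**Index Terms**—Stochastic Resource Allocation, Zeroth-order Methods, Minimax Lower Bounds, Gaussian Smoothing, Random Convex Sets.

## I. Introduction and Problem Formulation

Consider a wireless system whose fading state $H\in\mathcal H\subseteq\mathbb R^{N_H}$ has law $\mathcal M$. A policy is a Borel map $p$ from $\mathcal H$ to a compact convex set of actions $\mathcal A\subset\mathbb R^{N_R}$. With service levels $f:\mathcal A\times\mathcal H\to\mathbb R^{N_S}$, the ergodic design problem is [1]–[3]

$$
\begin{array}{rl}
\underset{x,\;p(\cdot)}{\text{maximize}} & g^o(x)\\
\text{subject to} & x\le \mathbb E\{f(p(H),H)\},\quad x\in\mathcal X ,
\end{array}\tag{1}
$$

where any utility constraints on $x$ are included in $\mathcal X$. We write $\mathscr P^*$ for the optimal value. After a translation, we assume $r\mathbb B\subseteq\mathcal A\subseteq R\mathbb B$, where $r>0$ and $\mathbb B$ is the Euclidean unit ball.

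When $f$ is unknown, it must be learned by probing. Building on [3], Kalogerias, Eisen, Pappas and Ribeiro [1] restrict (1) to an $\epsilon$-universal parameterization $\phi$ with $N_\phi$ parameters, and apply Gaussian smoothing [4] at scales $\mu_S,\mu_R$. Their main result [1, Theorem 15 and Corollary 16] is that the resulting dual value satisfies

$$
|\mathscr D^*_{\phi,\mu}-\mathscr P^*|=\mathcal O\big(\mu_S\sqrt{N_S}+\mu_R\sqrt{N_\phi}+\epsilon\big).\tag{2}
$$

Their algorithm pursues this value using three probes of each fading state. A later variant perturbs actions instead of parameters [5].

The bound (2) requires no regularity of $f$ in $H$, but it compares two deterministic quantities. One would like a similar guarantee for the *output* of a learning method, after a training time fixed without knowing $f$. We determine when this improvement is possible. To set nonconvexity aside, we work with concave services.

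Fix $L>0$, $B\ge 2LR$ and $\beta\in(0,\infty]$. Let $\mathcal F$ be the set of concave $L$-Lipschitz functions $u:\mathcal A\to[-B,B]$ with $\beta$-Lipschitz gradient. The choice $\beta=\infty$ means that differentiability is not required. The set $\mathcal F$ is convex, and is compact in $C(\mathcal A)$ by the Arzelà–Ascoli theorem.

**Assumption 1.** Problem (1) has two properties:

- **C1.** $f$ is Borel, and $f^i(\cdot,H)\in\mathcal F$ for all $i$ and $H$.
- **C2.** $\mathcal X$ is compact and convex, $g^o$ is continuous and concave, and both are known. For a known $\xi>0$, some $x^\dagger\in\mathcal X$ and some policy satisfy every service constraint with slack at least $\xi$.

We set $\Lambda\triangleq(\max_{\mathcal X}g^o-\min_{\mathcal X}g^o)/\xi$.

A *$k$-probe learner* operates over $T$ blocks, with independent states $H^1,\dots,H^T\sim\mathcal M$. In block $t$ it sees $H^t$, chooses $k$ actions $p\in\mathcal A$ one after another, and observes each $f(p,H^t)$ exactly. Its choices and its final estimate $\widehat{\mathscr P}$ are Borel functions of all earlier observations and an independent random seed. Algorithm 1 of [1] is a three-probe learner for every $\mathcal A$-valued parameterization and every tuning. We obtain the following results.

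**Identification with $N_R+1$ Probes (Sections II and III-A).** The joint laws of $N_R+1$ values of a uniformly bounded, continuous, random concave function determine the law of its maximum (Theorem 4). No smoothness is needed. The proof combines Gaussian smoothing with projective transformations.

**Error Floors (Sections III-B and III-C).** For every $k\le N_R$, there are two random members of $\mathcal F$ that $k$ probes cannot distinguish, but whose expected maxima differ (Theorem 6). For $k\ge2$ and smooth services on a ball with $\beta R\le L$, the largest possible difference has order $\beta R^2/k^2$ (Theorems 6 and 8).

**The Probing Threshold (Section IV).** Under Assumption 1 and nonatomic fading, $\mathscr P^*$ can be learned uniformly over models if and only if $k\ge N_R+1$ (Theorem 12). For $N_R\ge3$, therefore, no three-probe method admits the desired improvement of (2).

**Two Wireless Examples (Section V).** For a link with strong, unknown self-interference, $N_R$ probes are in the worst case almost no better than a blind guess, whereas $N_R+1$ are consistent. For Rayleigh fading and services Lipschitz in $H$, a floor persists for $2^{N_H/2}$ blocks when $N_H$ is large.

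Lower bounds for zeroth-order stochastic optimization, such as [6], concern the maximum of an expectation and vanish as $T$ grows. In (1), the maximum is inside the expectation. Estimating an optimal value without learning a policy has been studied for linear contextual bandits [7], [8], where linearity in the context is essential. The order of marginals needed to determine an expectation is studied for sums in [9].

The closest precedent we know for Theorem 4 is due to Lachièze-Rey [10]. He recovers the mean Euler characteristic of a planar random set with $C^{1,1}$ boundary from its three-point marginals. For superlevel sets, this corresponds to the smooth case with $N_R=2$. Such local formulas fail at corners, and our proof takes a different route.

Our lower bound hides the sign of a determinant. This device underlies the recent quantum query lower bounds for convex optimization of Childs [11] and Augustino *et al.* [12], the latter also using Haar orthogonal matrices and the inverse-square eigenvalue scale. Here it is arranged to reach exactly $k=N_R$, and is matched by upper bounds. The duality between indistinguishable priors and best approximation used in Section IV is classical [13].

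## II. Volumes via Gaussian Convolution

We start with the notion of indistinguishability used throughout.

**Definition 1. ($k$-Equivalence)** Two random functions $F,F'$ on a common domain are *$k$-equivalent*, written $F\sim_kF'$, if $(F(z_1),\dots,F(z_k))$ and $(F'(z_1),\dots,F'(z_k))$ have the same law for all fixed $z_1,\dots,z_k$.

In this section, a *random convex set* is a nonempty compact convex set $Q\subset\mathbb R^n$ that lies in a deterministic ball $M\mathbb B$, and whose support values $h_Q(z)\triangleq\max_{y\in Q}\langle z,y\rangle$ are random variables. It is classical that volume is a polynomial of degree $n$ in the support function [14]. Gaussian smoothing gives a convenient form of this fact.

**Lemma 2. (Expected Volume)** *If $Q,Q'$ are random convex sets in $\mathbb R^n$ and $h_Q\sim_nh_{Q'}$, then $\mathbb E\{\operatorname{vol}Q\}=\mathbb E\{\operatorname{vol}Q'\}$.*

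*Proof of Lemma 2:* Fix a realization of $Q$, and let $\tilde h(z)\triangleq\mathbb E_U\{h_Q(z+U)\}$ with $U\sim\mathcal N(0,I_n)$. The function $\tilde h$ is smooth and convex, and $|\tilde h-h_Q|\le M\sqrt n$.

If $y\in\operatorname{int}Q$, then $\tilde h-\langle y,\cdot\rangle$ is coercive, so $y$ is a value of $\nabla\tilde h$. Conversely, if $y$ is a value of $\nabla\tilde h$, then $h_Q-\langle y,\cdot\rangle$ is bounded below. Being positively homogeneous, it is nonnegative, so $y\in Q$. Thus the range of $\nabla\tilde h$ equals $Q$ up to a null set.

The fibers of $\nabla\tilde h$ are convex, so each nonempty fiber over a regular value is a single point. Sard's theorem and the area formula give

$$
\operatorname{vol}Q=\int_{\mathbb R^n}\det\nabla^2\tilde h(z)\,dz.\tag{3}
$$

Differentiating the Gaussian density yields $\partial_{ij}\tilde h(z)=\mathbb E_U\{h_Q(z+U)(U_iU_j-\delta_{ij})\}$. Using an independent copy $U^j$ for column $j$, we obtain

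$$
\det\nabla^2\tilde h(z)=\mathbb E_{U^1,\dots,U^n}\Big\{\det\big[U^j_iU^j_j-\delta_{ij}\big]_{i,j}\prod_{j=1}^nh_Q(z+U^j)\Big\}.\tag{4}
$$

For fixed $z$, the integrand is dominated by a polynomial in the Gaussian variables. By Fubini's theorem, the expectation of (4) over $Q$ depends only on the $n$-point laws of $h_Q$. The integrand of (3) is nonnegative, so Tonelli's theorem finishes the proof. ∎

Volume carries no information about the position of $Q$. However, projective maps preserve $n$-equivalence while distorting volume unevenly, and this lets us recover position.

**Theorem 3. (Coverage Probabilities)** *If $Q,Q'$ are random convex sets in $\mathbb R^n$ and $h_Q\sim_nh_{Q'}$, then $\mathbb P(y\in Q)=\mathbb P(y\in Q')$ for every $y\in\mathbb R^n$.*

*Proof of Theorem 3:* Let both sets lie in $M\mathbb B$. For $\|v\|\le1/(2M)$, define

$$
\pi_v(y)\triangleq\frac{y}{1-\langle v,y\rangle},\qquad y\in M\mathbb B .
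$$

This map is injective, sends segments to segments, and has Jacobian determinant $(1-\langle v,y\rangle)^{-n-1}$. In particular, $\pi_vQ$ is a compact convex subset of $2M\mathbb B$. Clearing the denominator shows that, for all $z$ and $t$,

$$
h_{\pi_vQ}(z)\le t\iff h_Q(z+tv)\le t.\tag{5}
$$

By (5), the joint distribution function of any $n$ values of $h_{\pi_vQ}$ is determined by the $n$-point laws of $h_Q$. Hence $h_{\pi_vQ}\sim_nh_{\pi_vQ'}$.

Put $\Delta(y)\triangleq\mathbb P(y\in Q)-\mathbb P(y\in Q')$. Lemma 2 and a change of variables give

$$
\int_{M\mathbb B}\frac{\Delta(y)}{(1-\langle v,y\rangle)^{n+1}}\,dy=0,\qquad\|v\|\le\frac1{2M}.
$$

The left side is the classical Fantappiè transform of $\Delta$. Its homogeneous part of degree $j$ in $v$ is $\binom{n+j}{j}\int\langle v,y\rangle^j\Delta(y)\,dy$. All moments of $\Delta$ therefore vanish. Since $\Delta$ is bounded with compact support, $\Delta=0$ almost everywhere.

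Now fix any $y$ and $\eta>0$. The sets $Q+\eta\mathbb B$ and $Q'+\eta\mathbb B$ also have $n$-equivalent support functions. They therefore cover some point $y_\eta\in y+\eta\mathbb B$ with equal probability. We have

$$
\mathbb P(y\in Q)\le\mathbb P(y_\eta\in Q+\eta\mathbb B)\le\mathbb P(y\in Q+2\eta\mathbb B),
$$

and likewise for $Q'$. Since the sets are closed, letting $\eta\downarrow0$ proves the claim. ∎

## III. Probe-Equivalent Service Models

For a compact class $\mathcal G\subset C(\mathcal A)$, define the *probing gap*

$$
\mathscr E_k(\mathcal G)\triangleq\frac12\sup_{u\sim_ku'}\big|\mathbb E\{\max u\}-\mathbb E\{\max u'\}\big|,\tag{6}
$$

where $u,u'$ are random elements of $\mathcal G$ and maxima are over $\mathcal A$. We bound $\mathscr E_k(\mathcal F)$ here, and identify it with a learning error in Section IV.

### A. Identification with $N_R+1$ Probes

**Theorem 4. (Law of the Maximum)** *Let $u,u'$ be random continuous concave functions on $\mathcal A$, bounded by a deterministic constant. If $u\sim_{N_R+1}u'$, then $\max u$ and $\max u'$ have the same law. In particular, $\mathscr E_k(\mathcal F)=0$ for all $k\ge N_R+1$.*

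*Proof of Theorem 4:* By scaling, assume $|u|,|u'|\le B$. Let $\gamma$ be the gauge of $\mathcal A$, which is the support function of the polar set $\mathcal A^\circ$. Fix $\kappa>3B$, and put $t_0\triangleq2B-\kappa$ and $c\triangleq\kappa\gamma+t_0$. Define

$$
w\triangleq\max\{-u,c\}\ \text{ on }\mathcal A,\qquad w\triangleq c\ \text{ outside }\mathcal A .
$$

The function $w$ is convex on $\operatorname{int}\mathcal A$, and equals $c$ on the open set $\{\gamma>1-B/\kappa\}$. It is thus locally convex, and hence convex, on $\mathbb R^{N_R}$.

Consider the following set of affine minorants of $w$:

$$
Q\triangleq\big\{(y,t)\in\mathbb R^{N_R+1}:\ t\ge t_0,\ \ \langle y,p\rangle+t\le w(p)\ \text{ for all }p\big\}.
$$

It is closed and convex. Since $w\ge c$ with equality outside $\mathcal A$, the slopes of affine minorants of $w$ are exactly the points of $\kappa\mathcal A^\circ$. As $w(0)\le B$, it follows that

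$$
\kappa\mathcal A^\circ\times\{t_0\}\subseteq Q\subseteq\kappa\mathcal A^\circ\times[t_0,B].
$$

Every affine minorant of $w$ is therefore dominated by one in $Q$. Since $w$ is the supremum of its affine minorants,

$$
h_Q(p,\tau)=\begin{cases}\tau\,w(p/\tau),&\tau>0,\\ \kappa\gamma(p)+\tau t_0,&\tau\le0.\end{cases}
$$

Each support value is thus a fixed function of at most one value of $u$. Constructing $w'$ and $Q'$ from $u'$ in the same way, we get $h_Q\sim_{N_R+1}h_{Q'}$.

We have $\min w\ge t_0$. For $t\ge t_0$, the point $(0,t)$ lies in $Q$ exactly when $\min w\ge t$. By Theorem 3, $\min w$ and $\min w'$ have the same law.

Finally, $w\ge-\max u$ everywhere, and $w=-u$ on $(1-3B/\kappa)\mathcal A$. By continuity, $\min w\to-\max u$ for every realization as $\kappa\to\infty$. The same holds for $u'$, which proves the theorem. ∎

### B. Indistinguishable Models for $k\le N_R$

Fix $1\le k\le N_R$ and $a>0$. Let $V_+$ and $V_-$ be Haar orthogonal matrices of order $k+1$, conditioned to have determinant $+1$ and $-1$, respectively. Define

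$$
z(p)\triangleq(a,p_1,\dots,p_k),\qquad \rho_\pm(p)\triangleq\|(I+V_\pm)z(p)\|,\qquad\rho_\pm^*\triangleq\min_{\mathcal A}\rho_\pm .
$$

We use one standard consequence of Weyl's integration formula [15, Sec. 3.2]. The eigenvalues of $V_+$ are $m=\lfloor(k+1)/2\rfloor$ pairs $e^{\pm\mathrm i\theta}$ with $\theta\in[0,\pi]$, together with the eigenvalue $1$ when $k+1$ is odd. The expected counting measure of the angles has density

$$
\frac1\pi+\frac2\pi\sum_{j=1}^{m-1}\cos^2(j\theta)\qquad\text{or}\qquad\frac2\pi\sum_{j=1}^{m}\sin^2\big((j-\tfrac12)\theta\big),
$$

according as $k+1$ is even or odd. In both cases the density is at most $k/\pi$.

**Lemma 5. (Hidden Orientation)** *We have $\rho_+\sim_k\rho_-$. Moreover, $\rho_+^*>0$ almost surely, and*

$$
\mathbb P(\rho_-^*>0)\le\frac{a\sqrt k}{r},\qquad\mathbb P\Big(\rho_+^*\ge\frac{a}{2\sqrt k}\Big)\ge\frac12 .
$$

*Proof of Lemma 5:* Any $k$ vectors in $\mathbb R^{k+1}$ are fixed by some hyperplane reflection $\Sigma$. Since $V_+\Sigma$ has the law of $V_-$, the images of these vectors under $V_+$ and $V_-$ have the same joint law. This proves $k$-equivalence.

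For orthogonal $V$, the identity $I+V=V(I+V)^T$ gives $\det(I+V)=\det V\det(I+V)$. Hence $I+V_-$ is singular. Choose a unit vector uniformly from its kernel. The law of $V_-$ is invariant under orthogonal conjugation, so this vector has the direction of a standard Gaussian vector $(g_0,g)\in\mathbb R\times\mathbb R^k$.

The point $p=(ag/g_0,0,\dots,0)$ satisfies $(I+V_-)z(p)=0$, and lies in $\mathcal A$ unless $|g_0|<a\|g\|/r$. That event has probability at most $\sqrt{2/\pi}\,a\,\mathbb E\|g\|/r\le a\sqrt k/r$.

Next, $I+V_+$ is almost surely invertible. Let $e$ be the first coordinate vector, and put $Y\triangleq\|(I+V_+)^{-T}e\|^2$. For every $p$,

$$
a=\big\langle(I+V_+)^{-T}e,\ (I+V_+)z(p)\big\rangle\le\sqrt Y\rho_+(p),
$$

so $\rho_+^*\ge a/\sqrt Y>0$.

Let $\Omega$ be the event that no angle exceeds $\theta_0\triangleq\pi-\pi/(4k)$. The density bound gives $\mathbb P(\Omega^c)\le1/4$. By conjugation invariance and normality of $V_+$,

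$$
\begin{aligned}
(k+1)\,\mathbb E\{Y1_\Omega\}&=\mathbb E\big\{\|(I+V_+)^{-1}\|_F^2\,1_\Omega\big\}\le\frac14+\frac k\pi\int_0^{\theta_0}\frac{d\theta}{2\cos^2(\theta/2)}\\
&=\frac14+\frac k\pi\cot\frac{\pi}{8k}\le\frac14+\frac{8k^2}{\pi^2}\le k(k+1).
\end{aligned}
$$

Markov's inequality gives $\mathbb P(\Omega,\,Y>4k)\le1/4$. Thus $Y\le4k$ with probability at least $1/2$. ∎

**Theorem 6. (Probing Gap, Lower Bound)** *For $1\le k\le N_R$,*

$$
\mathscr E_k(\mathcal F)\ge\min\Big\{\frac{\beta r^2}{2^{14}k^2},\ \frac{Lr}{2^9k}\Big\}.\tag{7}
$$

*Proof of Theorem 6:* Take $a=r/(4\sqrt k)$ and $s\triangleq r/(16k)$. Lemma 5 gives $\mathbb P(\rho_-^*>0)\le1/4$ and $\mathbb P(\rho_+^*\ge2s)\ge1/2$. For real $t$, define

$$
\chi(t)\triangleq\int_0^t\min\{\max\{\tau,0\},s\}\,d\tau,\qquad D(t)\triangleq\chi(t)-\chi(t-s).
$$

Then $0\le D\le s^2$, $D(0)=0$, and $D(t)=s^2$ for $t\ge2s$. Hence $\mathbb E\{D(\rho_+^*)\}-\mathbb E\{D(\rho_-^*)\}\ge s^2/4$. For at least one of the choices $\psi=\chi$ and $\psi=\chi(\cdot-s)$, it follows that

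$$
\big|\mathbb E\{\psi(\rho_+^*)\}-\mathbb E\{\psi(\rho_-^*)\}\big|\ge s^2/8 .
$$

The function $y\mapsto\psi(\|y\|)$ is convex and $s$-Lipschitz. Its gradient is $1$-Lipschitz, because $\psi''(t)$ and $\psi'(t)/t$ lie in $[0,1]$ wherever defined.

Set $u_\pm\triangleq-\zeta\,\psi\circ\rho_\pm$, with $\zeta\triangleq\min\{\beta/4,L/(2s)\}$. Since $\|I+V_\pm\|\le2$, these functions are concave and $L$-Lipschitz, have $\beta$-Lipschitz gradients, and satisfy $|u_\pm|\le L(a+R)\le B$. They are thus $k$-equivalent elements of $\mathcal F$, with maxima $-\zeta\psi(\rho_\pm^*)$. We conclude that $\mathscr E_k(\mathcal F)\ge\zeta s^2/16$, which is (7). ∎

### C. Dimension-Free Upper Bounds

With $k\le N_R$ probes, one cannot in general compute even a single gradient. Nevertheless, the $k$-point laws determine the *law* of the first $\lfloor k/2\rfloor$ steps of a gradient method. To use this, we first deal with adaptivity.

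**Lemma 7. (Adaptive Probes)** *Let $F\sim_kF'$ be random elements of $C(\mathcal A;\mathbb R^m)$. Every deterministic Borel rule making $k$ adaptive evaluations receives responses with the same joint law from $F$ and $F'$.*

*Proof of Lemma 7:* We use induction on $k$, the case $k=1$ being the definition. The first point is fixed, so the first response $y$ has a common law. Take regular conditional laws of $F$ and $F'$ given this response.

For each $(k-1)$-tuple from a countable dense subset of $\mathcal A$, the conditional laws of the values at that tuple agree for almost every $y$. Outside one null set they agree for all such tuples and, by continuity, for all tuples in $\mathcal A$. For each remaining $y$, apply the induction hypothesis to the rest of the rule. ∎

**Theorem 8. (Probing Gap, Upper Bound)** *For every $k\ge2$,*

$$
\mathscr E_k(\mathcal F)\le\min\Big\{\frac{5\beta R^2}{k^2},\ \frac{LR}{\sqrt k}\Big\}.\tag{8}
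$$

*Proof of Theorem 8:* Let $u\sim_ku'$ and $j\triangleq\lfloor k/2\rfloor$. Suppose that both functions are almost surely differentiable at the interior points $p_1,\dots,p_j$. For scalars $a_i$ and vectors $v_i$, the quantity

$$
\sum_{i=1}^j\Big[a_iu(p_i)+\frac{u(p_i+\mu v_i)-u(p_i)}{\mu}\Big]
$$

involves at most $k$ values of $u$. Let $\mu\downarrow0$ and apply the Cramér–Wold theorem. It follows that $(u(p_i),\nabla u(p_i))_{i\le j}$ has the same law as its counterpart for $u'$. Below, we write $\ell_i(p)\triangleq u(p_i)+\langle\nabla u(p_i),p-p_i\rangle$, so that $\ell_i\ge u$.

Suppose first that $\beta<\infty$. The maps $(u,\nabla u)$ and $(u',\nabla u')$ extend continuously to $\mathcal A$ and are $j$-equivalent there. We use Nesterov's method with prox-function $\|p\|^2/2$ [16, Theorem 2]. It selects $p_1,\dots,p_j\in\mathcal A$, each a continuous function of the preceding gradients, and a point $\hat p\in\mathcal A$ such that

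$$
\frac{j(j+1)}4\,u(\hat p)\ge\max_{p\in\mathcal A}\Big\{\sum_{i=1}^j\frac i2\,\ell_i(p)-\frac\beta2\|p\|^2\Big\}.
$$

Consequently, $Z\triangleq\max_{\mathcal A}\sum_i\frac{2i}{j(j+1)}\ell_i$ satisfies

$$
0\le Z-\max u\le\frac{2\beta R^2}{j(j+1)} .
$$

By Lemma 7, $Z$ has the same law for $u$ and $u'$. Thus $\mathscr E_k(\mathcal F)\le\beta R^2/(j(j+1))$. The first bound follows from $k^2\le(2j+1)^2\le5j(j+1)$.

For the second bound, the theorems of Rademacher and Fubini provide a countable dense set $\mathcal C\subset\operatorname{int}\mathcal A$ on which both functions are almost surely differentiable. Fix $\eta>0$ and start from $\bar p_1=0$. Let $p_i$ be the first point of $\mathcal C$ within distance $\eta$ of $\bar p_i$, and let $\bar p_{i+1}$ be the projection of $\bar p_i+\frac{R}{L\sqrt j}\nabla u(p_i)$ onto $\mathcal A$.

Telescoping $\|\bar p_i-p\|^2$ gives $\sum_i\langle\nabla u(p_i),p-\bar p_i\rangle\le LR\sqrt j$ for all $p\in\mathcal A$. Therefore $Z\triangleq\max_{\mathcal A}\frac1j\sum_i\ell_i$ satisfies

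$$
0\le Z-\max u\le LR/\sqrt j+L\eta .
$$

Summing over the countably many possible sequences $(p_1,\dots,p_j)$ shows that $Z$ again has the same law for $u$ and $u'$. Letting $\eta\downarrow0$, we get $\mathscr E_k(\mathcal F)\le LR/(2\sqrt j)\le LR/\sqrt k$. ∎

## IV. Limits of Model-Free Learning

### A. A Single Link

Let $\mathcal G\subset C(\mathcal A)$ be compact, with all members bounded by $B$ in absolute value. The *single-link problem* is (1) with $N_S=1$, $g^o(x)=x$ and $\mathcal X=[-2B,2B]$. It satisfies **C2** with $\xi=B$, and measurable selection gives $\mathscr P^*=\mathbb E\{\max_pf(p,H)\}$. For a fixed law $\mathcal M$, which the learner may know, define

$$
\mathscr R_{k,T}(\mathcal G)\triangleq\inf_{\text{learners}}\ \sup_f\ \mathbb E|\widehat{\mathscr P}-\mathscr P^*| ,
$$

where the supremum is over Borel $f$ with $f(\cdot,H)\in\mathcal G$ for all $H$.

**Lemma 9. (Probe Statistics)** *For every $\eta>0$, there are finitely many bounded continuous functions $\psi_1,\dots,\psi_m$ and points $p_{li}\in\mathcal A$ such that*

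$$
\sup_{u\in\mathcal G}\Big|\max u-\frac1m\sum_{l=1}^m\psi_l\big(u(p_{l1}),\dots,u(p_{lk})\big)\Big|\le\mathscr E_k(\mathcal G)+\eta.\tag{9}
$$

*Proof of Lemma 9:* Averages of the form appearing in (9) make up a linear subspace of $C(\mathcal G)$ containing the constants. By the Hahn–Banach and Riesz theorems, the distance of $u\mapsto\max u$ from this subspace is the supremum of $\int\max u\,d\sigma(u)$ over annihilating signed measures $\sigma$ of total variation at most one.

Such a measure has total mass zero. If nonzero, it equals $c(\nu-\nu')$ for probability measures $\nu,\nu'$ and some $0<c\le1/2$. Annihilation means that $\nu$ and $\nu'$ have the same $k$-point laws. By (6), the distance is at most $\mathscr E_k(\mathcal G)$. ∎

**Lemma 10. (Independent Cells)** *Partition $\mathcal H$ into $J$ Borel cells of equal probability, and let $j(H)$ be the index of the cell containing $H$. Let $\omega:\mathcal H\to[0,1]$ have the same conditional mean $\bar\omega$ on every cell. If $T^2\le2J$, then over the single-link models*

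$$
f(p,H)=\omega(H)\,u_{j(H)}(p),\qquad u_1,\dots,u_J\in\mathcal G,
$$

*every $k$-probe learner has worst-case expected error at least*

$$
\bar\omega\Big[\Big(1-\frac{T^2}{2J}\Big)\mathscr E_k(\mathcal G)-\frac B{\sqrt J}\Big].\tag{10}
$$

*Proof of Lemma 10:* Take $u\sim_ku'$ with expected maxima $b$ and $b'$. Consider two priors, under which the $u_j$ are independent copies of $u$ or of $u'$, and denote the expectations by $\mathbb E$ and $\mathbb E'$. Since $\mathscr P^*=\frac{\bar\omega}J\sum_j\max u_j$, we have

$$
\mathbb E|\mathscr P^*-\bar\omega b|\le\bar\omega B/\sqrt J,\qquad\mathbb E'|\mathscr P^*-\bar\omega b'|\le\bar\omega B/\sqrt J .
$$

With probability at least $1-T^2/(2J)$, the $T$ states fall in distinct cells. Condition on such states and on the seed. Each block then meets a function independent of all earlier responses. Applying Lemma 7 block by block shows that $\widehat{\mathscr P}$ has the same conditional law under both priors. Hence

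$$
\mathbb E|\widehat{\mathscr P}-\bar\omega b|+\mathbb E'|\widehat{\mathscr P}-\bar\omega b'|\ge\Big(1-\frac{T^2}{2J}\Big)\bar\omega\,|b-b'| .
$$

The worst-case error is at least the average of the errors under the two priors. The triangle inequality and a supremum over $u\sim_ku'$ give (10). ∎

**Theorem 11. (Exact Error Floor)** *If $\mathcal M$ is nonatomic, then $\mathscr R_{k,T}(\mathcal G)\ge\mathscr E_k(\mathcal G)$ for every $T$, and $\mathscr R_{k,T}(\mathcal G)\to\mathscr E_k(\mathcal G)$ as $T\to\infty$.*

*Proof of Theorem 11:* Nonatomicity provides an equiprobable partition for every $J$. The lower bound follows from Lemma 10 with $\omega\equiv1$ and $J\to\infty$.

For the limit, take the statistics of Lemma 9, and let $K$ bound all $|\psi_l|$. In each block, draw $l$ uniformly, probe $p_{l1},\dots,p_{lk}$, and evaluate $\psi_l$ on the responses. The average over $T$ blocks has bias at most $\mathscr E_k(\mathcal G)+\eta$ and standard deviation at most $K/\sqrt T$. Let $T\to\infty$ and then $\eta\downarrow0$. ∎

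### B. Constrained Problems

Lagrangian duality extends the last estimator to any number of users, and yields our main result.

**Theorem 12. (Probing Threshold)** *Let $k\ge1$.*

*(a) For every $\delta>0$, there is a $k$-probe learner such that, for every fading law and every model satisfying Assumption 1,*

$$
\boxed{\ \mathbb E|\widehat{\mathscr P}-\mathscr P^*|\le\Lambda\big(\mathscr E_k(\mathcal F)+\delta\big).\ }
$$

*Its probes are nonadaptive, it never reads the fading state, and its number of blocks depends only on $\mathcal F$, $k$, $N_S$ and $\delta$.*

*(b) For every nonatomic fading law and every $T$, every $k$-probe learner has worst-case expected error at least $\mathscr E_k(\mathcal F)$ over single-link models satisfying Assumption 1.*

*(c) The probing gap obeys (7) for $k\le N_R$ and (8) for $k\ge2$, and*

$$
\boxed{\ \mathscr E_k(\mathcal F)=0\iff k\ge N_R+1.\ }
$$

*Proof of Theorem 12:* Part (b) follows from Theorem 11, and part (c) collects Theorems 4, 6 and 8. For part (a), define

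$$
q(\lambda)\triangleq\max_{x\in\mathcal X}\{g^o(x)-\langle\lambda,x\rangle\},\qquad v(\lambda)\triangleq\mathbb E\Big\{\max_{p\in\mathcal A}\langle\lambda,f(p,H)\rangle\Big\}.
$$

By measurable selection, $q+v$ is the dual function of (1). The problem is concave, has finitely many inequality constraints and satisfies Slater's condition. Hence strong duality holds, and there is an optimal multiplier $\lambda^*\ge0$.

Evaluating the Lagrangian at the strictly feasible point gives $\mathscr P^*\ge g^o(x^\dagger)+\xi\|\lambda^*\|_1$, so $\|\lambda^*\|_1\le\Lambda$. With $\mathcal S$ the probability simplex in $\mathbb R^{N_S}$, we obtain

$$
\mathscr P^*=\inf_{0\le t\le\Lambda,\ \alpha\in\mathcal S}\{q(t\alpha)+t\,v(\alpha)\}.\tag{11}
$$

Let $\mathcal W$ be a finite $(\eta/B)$-net of $\mathcal S$ in the $\ell_1$ norm. For each $\alpha\in\mathcal W$, the function $\langle\alpha,f(\cdot,H)\rangle$ belongs to $\mathcal F$, by convexity of $\mathcal F$. The estimator in the proof of Theorem 11 therefore yields an estimate $\hat v(\alpha)$. Since each probe returns the whole vector $f$, the same probes serve every $\alpha$.

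Extend $\hat v$ to $\mathcal S$ by nearest neighbors. As $v$ is $B$-Lipschitz in the $\ell_1$ norm,

$$
\mathbb E\Big\{\sup_{\mathcal S}|\hat v-v|\Big\}\le\mathscr E_k(\mathcal F)+2\eta+|\mathcal W|K/\sqrt T .
$$

Define $\widehat{\mathscr P}$ by substituting $\hat v$ for $v$ in (11). This changes the infimum by at most $\Lambda\sup_{\mathcal S}|\hat v-v|$. It remains to take $\eta=\delta/3$ and $T\ge(3|\mathcal W|K/\delta)^2$. ∎

**Corollary 13. (Smooth Services on a Ball)** *Let $\mathcal A=R\mathbb B$, $\beta R\le L$, and $\mathcal M$ be nonatomic. Then, with absolute implied constants,*

$$
\boxed{\ \lim_{T\to\infty}\mathscr R_{k,T}(\mathcal F)=\begin{cases}\Theta(\beta R^2/k^2),&2\le k\le N_R,\\ 0,&k\ge N_R+1.\end{cases}\ }
$$

This follows from Theorems 11 and 12, since the first term in (7) is then the smaller one.

The hard instances meet the conditions that [1] places on the system: fading is nonatomic, the problem is strictly feasible, the utility is linear and increasing, and the service is Lipschitz in the action. They do not contradict (2). They show that, for $N_R\ge3$, no choice of parameterization, smoothing, stepsizes or training time makes the error of a three-probe method uniformly small.

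## V. Examples & Discussion

The floor in (7) decreases with $k$. For a Shannon rate, the transition can be as abrupt as possible. Consider a receiver that tunes $N_R$ cancellation weights $p$, leaving a residual self-interference vector $b+Ap\in\mathbb R^{N_R+1}$. The pair $(b,A)$ is an unknown function of the fading state. For a known signal power $S>0$ and a bound $G$ on the operator norm of $[\,b\ A\,]$, the possible rates form the compact class

$$
\mathcal G_G\triangleq\Big\{p\mapsto\log\Big(1+\frac{S}{1+\|b+Ap\|^2}\Big):\ \|[\,b\ A\,]\|\le G\Big\}.
$$

Theorem 11 applies with $B=\log(1+S)$. Without probing at all, the guess $\frac12\log(1+S)$ has error at most $\frac12\log(1+S)$.

**Proposition 14. (Interference Cancellation)** *If $k\ge N_R+1$, then $\mathscr E_k(\mathcal G_G)=0$ for every $G$. If $1\le k\le N_R$, then*

$$
\lim_{G\to\infty}\mathscr E_k(\mathcal G_G)=\tfrac12\log(1+S).
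$$

*Proof of Proposition 14:* The rate is a fixed, continuous, strictly increasing function of the concave quantity $-\|b+Ap\|^2$. Equivalence of rates thus implies equivalence of these concave functions, and Theorem 4 gives the first claim.

For the second, fix $a\le1$ and set $b+Ap=\frac G2(I+V_\pm)z(p)$, padded with zeros. By Lemma 5, the resulting rates are $k$-equivalent elements of $\mathcal G_G$. For $V_-$, the expected maximal rate is at least $(1-a\sqrt k/r)\log(1+S)$. For $V_+$, it tends to zero as $G\to\infty$ by dominated convergence, since $\rho_+^*>0$ almost surely. Let $G\to\infty$ and then $a\downarrow0$. The reverse inequality holds because all rates lie in $[0,\log(1+S)]$. ∎

The lower bounds so far use models that vary irregularly with $H$. In high dimension, Lipschitz dependence on $H$ still leaves a floor over exponentially long training times.

**Proposition 15. (Rayleigh Fading)** *Let $H\in\mathbb R_+^{N_H}$ have independent exponential entries of unit mean, and let $T\le2^{N_H/2}$. Consider single-link models satisfying Assumption 1 that are also $4BN_H$-Lipschitz in $H$ in the $\ell_\infty$ norm. Over these models, every $k$-probe learner has worst-case expected error at least*

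$$
\tfrac14\mathscr E_k(\mathcal F)-B\,2^{-N_H/2}.
$$

*Proof of Proposition 15:* Split each coordinate at its median, giving $J=2^{N_H}$ equiprobable cells. Put

$$
\omega(H)\triangleq\min\Big\{1,\ 4N_H\min_i\big|e^{-H_i}-\tfrac12\big|\Big\}.
$$

The variables $e^{-H_i}$ are independent and uniform on $(0,1)$. By symmetry, $\omega$ has the same mean on every cell. A union bound gives $\mathbb P(\omega<1)\le1/2$, so $\bar\omega\in[1/2,1]$.

The function $\omega$ is $4N_H$-Lipschitz and vanishes on the boundaries between cells. The models of Lemma 10 with $\mathcal G=\mathcal F$ are therefore $4BN_H$-Lipschitz in $H$, and satisfy **C1**. Now apply (10) with $T^2\le J$. ∎

Thus, at any fixed accuracy below $\mathscr E_{N_R}(\mathcal F)/4$, learning with $N_R$ probes takes a number of blocks exponential in $N_H$. With one more probe, Theorem 12 gives a number of blocks independent of $N_H$.

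*Remark 16.* Concavity cannot simply be dropped from Theorem 4. Take $k+1$ nonnegative smooth bumps of equal height with disjoint supports, and add up a uniformly random subset of even size, or one of odd size. The two sums are $k$-equivalent. Their maxima vanish with probabilities $2^{-k}$ and $0$, respectively. ∎

*Remark 17.* Theorem 12(a) has no counterpart for policies. In Lemma 10, take $\omega\equiv1$ and $u_j(p)=\pm Lp_1$ with independent fair signs. Then $\mathscr P^*\ge Lr$. A policy produced after $T$ blocks is independent of the signs in unvisited cells, so its expected service is at most $LRT/J$, whatever $k$ is. ∎

## VI. Conclusion

We have determined when the value approximation of [1] can be turned into a learning guarantee that is uniform over bounded, Lipschitz, concave service models. For strictly feasible problems with known concave utilities, nonatomic fading and noiseless probes, this is possible exactly when each fading state can be probed $N_R+1$ times. Below that threshold, the limiting single-link error equals the probing gap, which has order $\beta R^2/k^2$ in the smooth setting of Corollary 13.

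Two quantitative questions remain open. For nonsmooth services the threshold is exact, but our bounds on the floor below it have orders $1/k$ and $1/\sqrt k$. Also, the estimator of Lemma 9 comes from a duality argument, and we have not bounded the number of blocks it needs in terms of $N_R$ and the accuracy.

## References

[1] D. S. Kalogerias, M. Eisen, G. J. Pappas, and A. Ribeiro, "Model-free learning of optimal ergodic policies in wireless systems," arXiv:1911.03988, 2019.

[2] A. Ribeiro, "Optimal resource allocation in wireless communication and networking," *EURASIP J. Wireless Commun. Netw.*, 2012.

[3] M. Eisen, C. Zhang, L. F. O. Chamon, D. D. Lee, and A. Ribeiro, "Learning optimal resource allocations in wireless systems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

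[5] H. Hashmi and D. S. Kalogerias, "Model-free learning of optimal deterministic resource allocations in wireless systems via action-space exploration," arXiv:2108.10352, 2021.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] W. Kong, G. Valiant, and E. Brunskill, "Sublinear optimal policy value estimation in contextual bandits," arXiv:1912.06111, 2019.

[8] J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill, "Estimating optimal policy value in general linear contextual bandits," arXiv:2302.09451, 2023.

[9] M. Whitmeyer, "What to expect when you're expecting," arXiv:2606.30400, 2026.

[10] R. Lachièze-Rey, "Bicovariograms and Euler characteristic of regular sets," arXiv:1510.00501, 2015.

[11] A. M. Childs, "Quantum lower bounds for convex optimization and real matrix-vector query problems," arXiv:2609.05679, 2026.

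[12] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, and N. Voronova, "Near-optimal quantum lower bounds for convex optimization via Fourier rank," arXiv:2609.09035, 2026.

[13] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, vol. 113, 1999.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[16] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.
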